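\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\VB}{VB}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{\mathsf{T}}

\title{Lower Bounds on Conic Formulations of Quantum VB-FTRL via Unipotent Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
VB-FTRL learns quantum states under the logarithmic loss by minimizing, in each round, a regularized cumulative loss plus its volumetric barrier.
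Tseng et al.\ (arXiv:2311.04237) proved that this objective is convex and described its minimization as a semidefinite program.
We ask whether the objective can be written exactly in standard conic form, using linear matrix inequalities, exponential cones, and power cones.
For any positive regularization weights and every sufficiently large dimension, we construct a fixed finite measurement and a sequence of its outcomes for which the required size tends to infinity with the number of rounds.
In contrast, the size stays bounded if the volumetric term is dropped or if the problem is classical.
We also construct a spectrahedron whose volumetric barrier has no exact conic formulation of any size.
Both results trace back to the convex function $\tr(X^{-1}Y^{-1})$, which we show has no such formulation for matrices of order at least $7$.
In these orders, the fidelity ($s=1/2$) is the only function $\tr (X^{1/2}YX^{1/2})^s$ with $s\le 1/2$, $s \neq 0$, that has one.
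\end{abstract}

\section{Introduction}\label{sec_intro}

Let $\mathcal{D}_d$ be the set of $d$-dimensional quantum states, that is, of Hermitian positive semi-definite $d\times d$ matrices of trace one.
Online learning of quantum states with the logarithmic loss (LL-OLQS) is a game of $T$ rounds. Round $t$ goes as follows.
\begin{enumerate}
\item The learner picks a state $\rho_t\in\mathcal{D}_d$.
\item The adversary reveals a nonzero positive semi-definite matrix $A_t$.
\item The learner pays $f_t(\rho_t)$, where $f_t(\rho)\coloneqq-\log\tr(A_t\rho)$.
\end{enumerate}
The regret is the total payment minus that of the best fixed state.

Tseng, Chen, Xiao, and Li \cite{Tseng} extended the portfolio selection algorithm VB-FTRL of J\'ez\'equel et al.\ \cite{Jezequel} to this game.
Given weights $\lambda,\mu>0$ and $R(\rho)\coloneqq-\log\det\rho$, their algorithm takes $\rho_{t+1}$ to be the minimizer, over the positive definite states, of
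\[
P_t\coloneqq L_t+\mu V_t,\qquad
L_t\coloneqq\sum_{i=1}^t f_i+\lambda R,\qquad
V_t\coloneqq\frac12\log\det\nabla^2L_t .
\]
Their main theorem has two parts: the regret is $O(d^2\log(d+T))$ when $\lambda=300$ and $\mu=10$, and every round is a semidefinite program.

The first part leaves little room for improvement.
Li and Tseng \cite{LiTseng} ruled out regret $O(d^\gamma\log T)$ for $\gamma<2$, and Senge \cite{Senge} reports a lower bound of $\frac{d^2-1}{2}\log T-O_d(1)$.

This paper concerns the second part.
There, ``semidefinite program'' has the broad meaning of a convex minimization problem over $\mathcal{D}_d$.
The convexity of $V_t$ is derived from a property called VB-convexity, and the problem is solved by the ellipsoid method.
One would like to strengthen this to a program in the standard form that conic solvers accept.
Since the objective contains logarithms, we allow the usual non-symmetric cones as well as linear matrix inequalities.

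\begin{definition}\label{def_size}
A \emph{conic formulation} of a set $C$ is a description
\[
C=\{z : \cA(z,w)\in\cS^q_+\times\cK_1\times\dots\times\cK_r\text{ for some }w\}.
\]
Here $\cA$ is an affine map with arbitrary real coefficients, $\cS_+^q$ is the cone of real positive semi-definite $q\times q$ matrices, and each $\cK_j\subset\R^3$ is the exponential cone or a power cone of any exponent.
The \emph{size} of the formulation is $q+r$.
For a function $F$, let $\size(F)$ be the least $N$ such that every sublevel set $\{F\le c\}$ has a conic formulation of size at most $N$. If there is no such $N$, let $\size(F)=\infty$.
\end{definition}

A formulation of the epigraph of $F$, of $\mathrm{e}^F$, or of any other strictly increasing transform of $F$ has size at least $\size(F)$.
In particular, if $\size(F)=\infty$, then none of these epigraphs is a spectrahedral shadow.

Consider the usual situation in tomography, where all $A_t$ come from a fixed list $M_1,\dots,M_m$.
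The data then consist of $m$ counts, and one expects a single conic program in which the counts enter only as coefficients.
This expectation is correct in the two neighboring cases (Lemma~\ref{lem_upper}).
Without the volumetric term, $\size(L_t)=O(m+d)$.
In the classical case, where the $M_j$ and $\rho$ are diagonal, the size of $P_t$ is bounded in terms of $m$ and $d$ alone.
We prove that the expectation fails for quantum VB-FTRL.

\begin{theorem}\label{thm_main}
Let $\lambda,\mu>0$, $k\coloneqq\lceil1600\lambda/\mu\rceil+80$, and $d\ge14k+1$.
There are positive definite matrices $M_1,\dots,M_m$, with $m\le d^2$ and $\sum_jM_j=I$, such that if the adversary reveals them cyclically, then
\[
\lim_{t\to\infty}\size(P_t)=\infty .
\]
With $V_t$ in place of $P_t$, the same statement holds for all $\lambda>0$ and $d\ge15$.
\end{theorem}

For $\lambda=300$ and $\mu=10$, twenty qubits suffice.

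If the states obey linear constraints, then the regularizer alone can have infinite size.
For a real subspace $\cW$ of traceless Hermitian matrices and a positive definite $\rho$, define
\[
\VB_\cW(\rho)\coloneqq\frac12\log\det\big(\nabla^2R(\rho)|_\cW\big).
\]
On the spectrahedron $\mathcal{D}_d\cap(I/d+\cW)$, this is the volumetric barrier studied by Nesterov and Nemirovskii \cite{NN} and Anstreicher \cite{Anstreicher}.

\begin{theorem}\label{thm_barrier}
Let $\lambda\ge0$ and $\mu>0$, and let $k$ and $d$ be as in Theorem~\ref{thm_main}.
There is a subspace $\cW$ such that the convex function $\lambda R+\mu\VB_\cW$, on the positive definite matrices in $I/d+\cW$, has infinite size.
In particular, the volumetric barrier of some spectrahedron in $\mathcal{D}_{1121}$ has infinite size.
\end{theorem}

Both theorems originate in one entry of the Hessian of $R$.
For real positive definite $X$ and $Y$, set
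\[
\Phi(X,Y)\coloneqq\tr(X^{-1}Y^{-1})=\frac12D^2R(X\oplus Y)[J,J],\qquad J\coloneqq\begin{pmatrix}0&I\\ I&0\end{pmatrix}.
\]
The VB-convexity of $R$, proved in \cite{Tseng}, implies that $\Phi^{-1/2}$ is concave.
The case $s=-1$ of the next theorem shows that this concavity cannot be expressed by a conic formulation.

\begin{theorem}\label{thm_trace}
Let $n\ge7$ and $s\le1/2$, $s\ne0$.
The convex function
\[
G_s(X,Y)\coloneqq-\sgn(s)\tr\big[(X^{1/2}YX^{1/2})^s\big]
\]
on pairs of real positive definite $n\times n$ matrices has finite size if and only if $s=1/2$.
In particular, $\size(\Phi)=\infty$.
\end{theorem}

The function $\Phi$ belongs to the family $\tr(X^aY^b)$, whose convexity properties are due to Lieb \cite{Lieb} and Ando \cite{Ando}.
Fawzi and Saunderson \cite{FS} gave semidefinite formulations for rational exponents with $a+b=1$ and $a\in[-1,2]$, or with $a,b\ge0$ and $a+b\le1$.
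We know of no earlier impossibility result for a convex or concave member of this family with rational exponents, nor for a volumetric barrier.

The first convex semialgebraic sets without semidefinite formulations were found by Scheiderer \cite{Scheiderer}.
Later examples include sets of separable states \cite{Fawzi}, copositive cones \cite{BKT}, and certain hyperbolicity cones \cite{OpenAI}.
We follow Scheiderer's principle that a formulation forces certain nonnegative functions to be sums of squares.
We also use the factorization of slacks due to Yannakakis \cite{Yannakakis} and Gouveia et al.\ \cite{GPT}.

The proofs must overcome two difficulties.
The first is that $P_t$ is smooth with a positive definite Hessian, and such regularity favors semidefinite formulations \cite{HN}.
There is no degenerate point to zoom in on.
Instead, we travel to infinity along a unipotent group of symmetries of a limit of the functions $P_t$.
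This turns any sequence of formulations of bounded size into a sum-of-squares decomposition of one explicit polynomial.

The second difficulty is to show that this polynomial, which has $21$ variables, is not a sum of squares.
We find a two-parameter family of $7\times7$ matrices on which it has only four terms, arranged as in Motzkin's example \cite{Motzkin}.

We close with the scope of these results.
They concern exact formulations of the objective, so they do not contradict the running time obtained in \cite{Tseng} and do not exclude approximate formulations.
Theorem~\ref{thm_main} gives no rate of growth, and we do not know whether $\size(P_t)$ is finite for each fixed $t$.
We have not optimized the dimensions.

\subsection{Notation}

We write $\cS^n$ for the real symmetric $n\times n$ matrices and $\cS^n_{++}$ for the positive definite ones.
The Hermitian $d\times d$ matrices form a real Hilbert space with $\langle A,B\rangle=\tr(AB)$, and Hessians are operators on this space.
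Thus $D^2R(\rho)[A,A]=\tr(\rho^{-1}A\rho^{-1}A)$, and $\det\nabla^2L_t$ equals the determinant of the vectorized Hessian in \cite{Tseng}.
The compression of an operator $H$ to a subspace $\cW$ is denoted by $H|_\cW$.

The exponential cone is the closure of $\{x\in\R^3: x_2>0,\ x_2\mathrm{e}^{x_1/x_2}\le x_3\}$.
The power cone of exponent $\theta\in(0,1)$ is $\{x\in\R^3: x_1,x_2\ge0,\ |x_3|\le x_1^\theta x_2^{1-\theta}\}$.

A set or function is \emph{definable} if it is given by a first-order formula over $\R$ built from real constants, $+$, $\times$, $<$, and $\exp$.
A family is definable if it is so jointly in its index and its arguments.
Appendix~\ref{app_definable} lists the standard facts (D1)--(D4) that we use.

\section{Obstructed Functions}\label{sec_obstructed}

Suppose that a convex function is invariant under a linear group action.
Each orbit then lies in a level set, so the tangent inequality at a point of the orbit gives a nonnegative function on the group.
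For a unipotent group acting polynomially, this function is a polynomial.
We show that it must be a sum of squares if the convex function has finite size, and then compute it for $\Phi$.

\subsection{General Theory}

Let $\cU$ be the group of real upper triangular $n\times n$ matrices with unit diagonal.
A polynomial on $\cU$ is a polynomial in the entries above the diagonal.
Let $\cU$ act linearly on a finite-dimensional real Hilbert space, in such a way that $u\cdot z$ is polynomial in $u$.

\begin{definition}[Obstructed function]\label{def_obstructed}
Let $F$ be a differentiable $\cU$-invariant function on an open $\cU$-invariant set $\Omega$.
Its \emph{orbit polynomial} at $z_0\in\Omega$ is
\[
p(u)\coloneqq\langle\nabla F(z_0),z_0-u\cdot z_0\rangle .
\]
We call $F$ \emph{obstructed} if, for some $z_0$, the polynomial $p$ is not a sum of squares of polynomials on $\cU$.
\end{definition}

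The next definition records what a conic formulation says about slacks, in a form that survives limits.

\begin{definition}[Splitting]\label{def_splitting}
A \emph{$(D,r)$-splitting} of $S\colon\cU\times\cU\to\R$ is an identity
\[
S(u,v)=K(u,u;v)+\sum_{j=1}^rS_j(u,v),
\]
where $K\colon\cU^3\to\R$ and $S_j\colon\cU^2\to\R$ are definable and satisfy the following.
\begin{itemize}
\item Each $K(\cdot,\cdot\,;v)$ is a symmetric positive semi-definite kernel. The functions $K(\cdot,u';v)$, for $u',v\in\cU$, together span a space of dimension at most $D$.
\item Each $S_j$ is nonnegative. For each $j$, the functions $S_j(\cdot,v)$, for $v\in\cU$, span a space of dimension at most $3$.
\end{itemize}
\end{definition}

Every splitting satisfies
\begin{equation}\label{eq_dom}
0\le S_j(u,v)\le S(u,v),\qquad K(u,u';v)^2\le S(u,v)\,S(u',v).
\end{equation}

\begin{lemma}\label{lem_limit}
Let $(K^\tau,S_1^\tau,\dots,S^\tau_r)_{\tau\ge\tau_0}$ be a definable family of $(D,r)$-splittings of functions $S^\tau$.
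If $S^\tau\to S$ pointwise as $\tau\to\infty$, then the splittings converge pointwise to a $(D,r)$-splitting of $S$.
\end{lemma}

\begin{proof}
Fix the arguments in $\cU$.
By \eqref{eq_dom}, each component is a definable function of $\tau$ that is bounded for large $\tau$.
By (D2), it converges, and the limit is a definable function of the arguments.
Symmetry, positive semi-definiteness, and nonnegativity pass to the limit.
So do the dimension bounds, because they say that all minors of order $D+1$, respectively $4$, of the arrays of values vanish.
\end{proof}

The following lemma is the core of the argument.
Its first step gains invariance by moving to infinity along definable curves, a device familiar from the theory of definable groups \cite{PS}.

\begin{lemma}\label{lem_sos}
Let $p$ be a polynomial on $\cU$.
If $S(u,v)\coloneqq p(v^{-1}u)$ has a splitting, then $p$ is a sum of squares of polynomials on $\cU$.
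\end{lemma}

\begin{proof}
\emph{Step 1: the splitting can be made invariant.}
Call a splitting $g$-invariant if its components do not change when all their arguments are multiplied by $g$ on the left.
List the positions $(i,j)$ with $i<j$ so that $j-i$ is non-increasing.
If $(i,j)$ is the $l$-th position, put $g_l(\tau)\coloneqq I+\tau e_ie_j^\T$.
Let $\cU_l$ consist of the matrices in $\cU$ whose off-diagonal entries vanish outside the first $l$ positions.
Then $\cU_0=\{I\}$, each $\cU_l$ is a normal subgroup of $\cU$, and $\cU_l$ is generated by $\cU_{l-1}$ and $g_l(\R)$.

Suppose that we have a $\cU_{l-1}$-invariant splitting.
Multiply all its arguments on the left by $g_l(\tau)$.
Since $S(gu,gv)=S(u,v)$, this gives a definable family of splittings of the same function $S$.
Each of them is $\cU_{l-1}$-invariant, because $\cU_{l-1}$ is normal.
By Lemma~\ref{lem_limit}, they converge as $\tau\to\infty$ to a $\cU_{l-1}$-invariant splitting.
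The limit is also $g_l(\tau')$-invariant for every $\tau'$, because $g_l(\tau)g_l(\tau')=g_l(\tau+\tau')$.
By induction on $l$, we may assume that the splitting is $\cU$-invariant.

\emph{Step 2: invariant splittings are polynomial.}
Let $\cV$ be one of the $r+1$ finite-dimensional spaces in Definition~\ref{def_splitting}; we may assume $\cV\neq\{0\}$.
Its elements are definable and, by \eqref{eq_dom}, have at most polynomial growth.
Invariance gives
\[
K(g^{-1}u,u';v)=K(u,gu';gv),\qquad S_j(g^{-1}u,v)=S_j(u,gv).
\]
Hence $(\pi(g)\varphi)(u)\coloneqq\varphi(g^{-1}u)$ defines a representation $\pi$ of $\cU$ on $\cV$.

Choose a basis $(\varphi_a)$ of $\cV$ and points $(u_b)$ with $\varphi_a(u_b)=\delta_{ab}$.
The matrix entries of $\pi(g)$ are $\varphi_a(g^{-1}u_b)$, so $\pi$ is definable.
By (D4), it is continuous at some point, and therefore everywhere, as it is a homomorphism.
A continuous homomorphism of Lie groups is smooth.
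Thus $\pi(\mathrm{e}^A)=\mathrm{e}^{\pi'(A)}$ for a linear map $\pi'$ on the strictly upper triangular matrices.

Let $\zeta$ be an eigenvalue of $\pi'(A)$, with an eigenfunction $\varphi$ in the complexification of $\cV$.
Pick $u$ with $\varphi(u)\ne0$. Then
\[
\mathrm{e}^{\tau\zeta}=\varphi(\mathrm{e}^{-\tau A}u)/\varphi(u),\qquad\forall\tau\in\R .
\]
Since $A$ is nilpotent, the right-hand side grows at most polynomially in $|\tau|$, so $\operatorname{Re}\zeta=0$.
Its imaginary part $\sin(\tau\operatorname{Im}\zeta)$ is definable, so (D1), applied to its zero set, gives $\operatorname{Im}\zeta=0$.
Hence $\pi'(A)$ is nilpotent, and
\begin{equation}\label{eq_poly}
\varphi(\mathrm{e}^A)=\sum_{l=0}^{\dim\cV-1}\frac{(-1)^l}{l!}\big(\pi'(A)^l\varphi\big)(I),\qquad\forall\varphi\in\cV .
\end{equation}
The entries of $A=\log u$ are polynomials on $\cU$. So every $\varphi\in\cV$ is a polynomial on $\cU$.

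\emph{Step 3: each term is a sum of squares.}
We have $p(u)=K(u,u;I)+\sum_jS_j(u,I)$.
By \eqref{eq_poly}, $S_j(\mathrm{e}^A,I)$ is a nonnegative polynomial of degree at most two in $A$. It is therefore a sum of squares of affine functions of $A$.
For the kernel, expanding both arguments in the basis from Step 2 gives
\[
K(u,u;I)=\sum_{a,b}K(u_a,u_b;I)\,\varphi_a(u)\varphi_b(u).
\]
The coefficient matrix is positive semi-definite, so this is a sum of squares too.
\end{proof}

We need one standard consequence of conic duality, proved in Appendix~\ref{app_missing}.
Write $\cA=(\cA_0,\cA_1,\dots,\cA_r)$ for the components of the map in Definition~\ref{def_size}, and call $(z,w)$ \emph{feasible} if $\cA(z,w)$ lies in the product cone.

\begin{lemma}\label{lem_duality}
Fix a conic formulation of a nonempty set $C$, and let $h$ be an affine function that is nonnegative on $C$.
There are $\gamma\ge0$, $\Lambda\in\cS^q_+$, and $\xi_1,\dots,\xi_r\in\R^3$ such that, for all feasible $(z,w)$,
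\[
h(z)=\gamma+\tr\big(\Lambda\cA_0(z,w)\big)+\sum_{j=1}^r\langle\xi_j,\cA_j(z,w)\rangle,
\]
and every term of the last sum is nonnegative.
\end{lemma}

\begin{theorem}\label{thm_criterion}
Let $F$ be an obstructed function on $\Omega$.
Let $(F_\tau)_{\tau\ge1}$ be a definable family of differentiable functions on open convex sets $\Omega_\tau$.
Suppose that every $z\in\Omega$ lies in $\Omega_\tau$ for all large $\tau$, and that $F_\tau(z)\to F(z)$.
Then, for every $N$, the set
\[
\{\tau\ge1 : F_\tau\text{ is convex and }\size(F_\tau)\le N\}
\]
is bounded.
\end{theorem}

The functions $F_\tau$ need not have any symmetry.

\begin{proof}
Let $z_0$ be a point whose orbit polynomial $p$ is not a sum of squares.
Put $c\coloneqq F(z_0)$ and $C_\tau\coloneqq\{F_\tau\le c\}$.

Suppose that the set in the statement is unbounded.
Then, for some fixed pair $(q,r)$, there are arbitrarily large $\tau$ such that $F_\tau$ is convex and $C_\tau$ has a formulation with these values of $q$ and $r$.
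The set of all such $\tau$ is definable.
Indeed, only the range of the part of $\cA$ that is linear in $w$ matters, so we may take $w\in\R^{q(q+1)/2+3r}$, and the admissible cones $\cK_j$ form a definable family.
By (D1), the set contains a ray $[\tau_0,\infty)$.
By (D3), we can choose formulations $\cA^\tau$ of $C_\tau$, including their cones, definably in $\tau\ge\tau_0$.

We first choose points of $C_\tau$.
Since $p\ne0$, we have $\nabla F(z_0)\neq0$, and by invariance $\nabla F(u\cdot z_0)\ne0$ for all $u\in\cU$.
So there are points arbitrarily close to $u\cdot z_0$ at which $F<c$, and each of them lies in $C_\tau$ for all large $\tau$.
Thus $\operatorname{dist}(u\cdot z_0,C_\tau)\to0$, and after increasing $\tau_0$ we may assume that all $C_\tau$ are nonempty.
By (D3), choose definably a feasible pair $(z_\tau(u),w_\tau(u))$ with
\[
\|z_\tau(u)-u\cdot z_0\|\le\operatorname{dist}(u\cdot z_0,C_\tau)+1/\tau .
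\]
Then $z_\tau(u)\to u\cdot z_0$.

We next choose inequalities. For $v\in\cU$, let
\[
h_{\tau,v}(z)\coloneqq c-F_\tau(v\cdot z_0)+\langle\nabla F_\tau(v\cdot z_0),v\cdot z_0-z\rangle
\]
if $v\cdot z_0\in\Omega_\tau$, and let $h_{\tau,v}\coloneqq0$ otherwise.
By convexity, $h_{\tau,v}\ge0$ on $C_\tau$.
Convexity also gives, for $z\in\Omega$, any direction $e$, and small $\varepsilon>0$,
\[
\limsup_{\tau\to\infty}\,\langle\nabla F_\tau(z),e\rangle\le\frac{F(z+\varepsilon e)-F(z)}{\varepsilon}.
\]
Letting $\varepsilon\to0$ for both $e$ and $-e$ shows that $\nabla F_\tau(z)\to\nabla F(z)$.
By the invariance of $F$, we obtain
\[
S^\tau(u,v)\coloneqq h_{\tau,v}(z_\tau(u))\ \longrightarrow\ \langle\nabla F(v\cdot z_0),v\cdot z_0-u\cdot z_0\rangle=p(v^{-1}u).
\]

It remains to split $S^\tau$.
By Lemma~\ref{lem_duality} and (D3), choose multipliers $\gamma^\tau(v)$, $\Lambda^\tau(v)$, and $\xi^\tau_j(v)$ for $h_{\tau,v}$, definably in $(\tau,v)$.
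Abbreviate $\cA_j^\tau(u)\coloneqq\cA^\tau_j(z_\tau(u),w_\tau(u))$, and set
\begin{align*}
K^\tau(u,u';v)&\coloneqq\gamma^\tau(v)+\tr\big(\cA^\tau_0(u)^{1/2}\,\Lambda^\tau(v)\,\cA^\tau_0(u')^{1/2}\big),\\
S_j^\tau(u,v)&\coloneqq\langle\xi_j^\tau(v),\cA_j^\tau(u)\rangle .
\end{align*}
The trace term is the Gram kernel of the matrices $\Lambda^\tau(v)^{1/2}\cA_0^\tau(u)^{1/2}$.
As a function of $u$, the kernel $K^\tau$ is a linear combination of $1$ and the entries of $\cA_0^\tau(u)^{1/2}$, while $S_j^\tau$ is a linear combination of the three entries of $\cA_j^\tau(u)$.
So we have a definable family of $(q^2+1,r)$-splittings of $S^\tau$.
By Lemmas~\ref{lem_limit} and~\ref{lem_sos}, $p$ is a sum of squares, a contradiction.
\end{proof}

Taking $F_\tau=F$ gives the following.

\begin{corollary}\label{cor_infinite}
A definable convex function that is obstructed has infinite size.
\end{corollary}

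\subsection{The Obstruction for Trace Functions}\label{sec_trace}

From now on, $\cU$ consists of $7\times7$ matrices and acts on $\cS^7\times\cS^7$ by
\[
u\cdot(X,Y)\coloneqq(uXu^\T,\ u^{-\T}Yu^{-1}).
\]
The action preserves $\Omega\coloneqq\cS^7_{++}\times\cS^7_{++}$.
It replaces $XY$ by $uXYu^{-1}$, so $\Phi$, $G_s$, and $\det(XY)$ are invariant.
If $F$ is invariant and $-\nabla F(E,E)=(\Gamma,\Gamma)$, then its orbit polynomial at $(E,E)$ is
\[
p_{E,\Gamma}(u)\coloneqq\tr(\Gamma uEu^\T)+\tr(\Gamma u^{-\T}Eu^{-1})-2\tr(\Gamma E).
\]

For parameters $\eta,\beta>0$, we take
\begin{equation}\label{eq_E}
E\coloneqq\Diag\big(\tfrac32,\beta,\eta,\beta,\beta,\beta,\tfrac32\big)-\tfrac12\big(e_1e_7^\T+e_7e_1^\T\big).
\end{equation}
This matrix has eigenvalue $1$ on $e_1+e_7$ and eigenvalue $2$ on $e_1-e_7$. Its other eigenvalues are $\eta$, once, and $\beta$, four times.

\begin{lemma}\label{lem_motzkin}
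Let $\psi\colon(0,\infty)\to\R$ and $\Gamma\coloneqq\psi(E)$.
Suppose that, for some $\varepsilon>0$, the number
\[
\kappa(\psi)\coloneqq\big(\psi(1)+\psi(2)\big)(\eta+\varepsilon^2\beta)+\tfrac32\big(2\varepsilon^{-2}+\varepsilon^2\big)\psi(\beta)-\psi(1)+2\psi(2)
\]
is negative.
Then $p_{E,\Gamma}$ is not a sum of squares of polynomials on $\cU$.
\end{lemma}

\begin{proof}
Define
\[
a_1\coloneqq\begin{pmatrix}1\\ \varepsilon\\ 0\end{pmatrix},\quad
a_2\coloneqq\begin{pmatrix}0\\ -\varepsilon\\ -1/\varepsilon\end{pmatrix},\quad
b_1\coloneqq\begin{pmatrix}0\\ -1/\varepsilon\\ 0\end{pmatrix},\quad
b_2\coloneqq\begin{pmatrix}1\\ 0\\ \varepsilon\end{pmatrix}.
\]
Then $a_1^\T b_2=a_2^\T b_1=1$ and $a_1^\T b_1=a_2^\T b_2=-1$.
With $a\coloneqq a_1+a_2$ and $b\coloneqq b_1+b_2$, we get $a_1^\T b=a^\T b_2=a^\T b=0$.
For real $x$ and $y$, consider the following matrices, with block sizes $1,1,3,1,1$:
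\begin{align*}
U&\coloneqq\begin{pmatrix}
0&y&xy\,a_1^\T&0&-x^2y^2\\
0&0&x\,a^\T&0&0\\
0&0&0&x\,b&xy\,b_1\\
0&0&0&0&y\\
0&0&0&0&0
\end{pmatrix},\\
U'&\coloneqq\begin{pmatrix}
0&-y&xy\,a_2^\T&0&0\\
0&0&-x\,a^\T&0&0\\
0&0&0&-x\,b&xy\,b_2\\
0&0&0&0&-y\\
0&0&0&0&0
\end{pmatrix}.
\end{align*}
The blocks $(1,4)$, $(2,4)$, and $(2,5)$ of $UU'$ vanish by the three orthogonality relations.
Its blocks $(1,3)$, $(3,5)$, and $(1,5)$ are $-xy\,a^\T$, $-xy\,b$, and $x^2y^2$, and all other blocks are zero.
Hence $U+U'+UU'=0$. That is, $u(x,y)\coloneqq I+U$ has inverse $I+U'$.

Since $\Gamma$ and $E$ commute,
\[
p_{E,\Gamma}(u(x,y))=\tr(\Gamma UEU^\T)+\tr(EU'\Gamma U'^\T)+2\tr\big(\Gamma E(U+U')\big).
\]
The off-diagonal entries of $E$, $\Gamma$, and $\Gamma E$ vanish outside the positions $(1,7)$ and $(7,1)$.
The first columns and last rows of $U$ and $U'$ vanish.
Therefore,
\[
p_{E,\Gamma}(u(x,y))=\sum_{i,j}\Gamma_{ii}E_{jj}U_{ij}^2+\sum_{i,j}E_{ii}\Gamma_{jj}(U'_{ij})^2-2(\Gamma E)_{17}\,x^2y^2 .
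\]
Every entry of $U$ and $U'$ is a scalar multiple of $x$, $y$, $xy$, or $x^2y^2$. Thus
\begin{equation}\label{eq_motzkin}
p_{E,\Gamma}(u(x,y))=c_1x^2+c_2y^2+c_3x^2y^2+c_4x^4y^4
\end{equation}
for some constants $c_1,\dots,c_4$.

To compute $c_3$, note that
\[
E_{11}=E_{77}=\frac32,\qquad\Gamma_{11}=\Gamma_{77}=\frac{\psi(1)+\psi(2)}2,\qquad2(\Gamma E)_{17}=\psi(1)-2\psi(2).
\]
The blocks $xy\,a_1^\T$ and $xy\,b_2$ each contribute $\Gamma_{11}(\eta+\varepsilon^2\beta)$.
The block $xy\,b_1$ contributes $\frac32\varepsilon^{-2}\psi(\beta)$, and the block $xy\,a_2^\T$ contributes $\frac32(\varepsilon^2+\varepsilon^{-2})\psi(\beta)$.
Hence $c_3=\kappa(\psi)<0$.

If $p_{E,\Gamma}$ were a sum of squares, then so would be \eqref{eq_motzkin}.
In a sum of squares, the exponents of each squared polynomial lie in half the Newton polytope of the sum \cite[Theorem~1]{Reznick}.
Here they lie in the triangle with vertices $(1,0)$, $(0,1)$, and $(2,2)$, whose only other lattice point is $(1,1)$.
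The only way to write $(2,2)$ as a sum of two of these four points is $(1,1)+(1,1)$.
So $c_3$ would be a sum of squares of real numbers, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_trace}]
The function $\tr(X^{a/2}Y^aX^{a/2})^{s}$ is jointly concave for $a=1$ and $0<s\le1/2$, and jointly convex for $a=-1$ and $s>0$; see \cite[Theorem~1.1]{Zhang}.
So $G_s$ is convex. It is also smooth and definable.

For $s=1/2$, the fidelity $-G_{1/2}(X,Y)$ is the maximum of $\tr Z$ subject to $\left(\begin{smallmatrix}X&Z\\ Z^\T&Y\end{smallmatrix}\right)\ge0$ \cite[Section~3.2]{Watrous}.
Moreover, $X$ is positive definite if and only if $\left(\begin{smallmatrix}X&I\\ I&W\end{smallmatrix}\right)\ge0$ for some $W$, and likewise for $Y$.
So $\size(G_{1/2})<\infty$.

Now let $s<1/2$. Restricting to the pairs $(X\oplus I,Y\oplus I)$ reduces the claim to $n=7$.
For $\nu>1$, take $\psi(x)=x^{-\nu}$, $\eta=1/\beta$, and $\varepsilon^2=\beta^{-(1+\nu)/2}$.
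Then $\varepsilon^2\beta=\varepsilon^{-2}\psi(\beta)=\beta^{(1-\nu)/2}$, so
\[
\lim_{\beta\to\infty}\kappa(\psi)=-1+2^{1-\nu}<0 .
\]
By Lemma~\ref{lem_motzkin}, $p_{E,E^{-\nu}}$ is not a sum of squares when $\beta$ is large.

For any positive definite $X$, we have $-\nabla G_s(X,X)=|s|\,(X^{2s-1},X^{2s-1})$.
If $s<0$, take $\nu=1-2s$. The orbit polynomial of $G_s$ at $(E,E)$ is then $|s|\,p_{E,E^{-\nu}}$.
If $0<s<1/2$, take $\nu=1/(1-2s)$. The orbit polynomial at $(E^{-\nu},E^{-\nu})$ is then
\[
s\,p_{E^{-\nu},E}(u)=s\,p_{E,E^{-\nu}}(u^{-1}),
\]
and inversion is a polynomial involution of $\cU$.
In both cases $G_s$ is obstructed, and Corollary~\ref{cor_infinite} applies.
\end{proof}

For VB-FTRL, the obstruction must survive a small log-determinant term.

\begin{corollary}\label{cor_omega}
For $0\le\omega\le1/1600$, the function
\[
\Psi_\omega(X,Y)\coloneqq\log\Phi(X,Y)-\omega\log\det(XY)
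\]
is obstructed.
\end{corollary}

\begin{proof}
Take $\eta=1/4$, $\beta=16$, and $\varepsilon=1/8$.
We have $-\nabla\Psi_\omega(E,E)=(\psi(E),\psi(E))$ with $\psi(x)=x^{-3}/\tr(E^{-2})+\omega x^{-1}$. Moreover,
\begin{align*}
\tr(E^{-2})&=1+\tfrac14+16+\tfrac4{256}<17.3,\\
\kappa(x^{-3})&=\tfrac98\cdot\tfrac12+\tfrac32\big(128+\tfrac1{64}\big)\tfrac1{4096}-\tfrac34<-0.14,\\
\kappa(x^{-1})&=\tfrac32\cdot\tfrac12+\tfrac32\big(128+\tfrac1{64}\big)\tfrac1{16}<12.8 .
\end{align*}
Since $\kappa$ is linear in $\psi$, we get $\kappa(\psi)<-0.14/17.3+12.8/1600<0$.
Now apply Lemma~\ref{lem_motzkin}.
\end{proof}

\section{Proofs of Theorems~\ref{thm_main} and~\ref{thm_barrier}}\label{sec_proof}

We use one result of Tseng et al.\ \cite[Section~2]{Tseng}.
They show that $R$ and $L_t$ are VB-convex, that this property is affine invariant, and that it implies convexity of the associated volumetric barrier.
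Consequently, $V_t$ and $P_t$ are convex, and $\VB_\cW$ is convex on the positive definite matrices in $I/d+\cW$.

\subsection{Construction}\label{sec_construction}

Let $k\ge1$ and $d_0\coloneqq d-14k\ge1$.
For $X,Y\in\cS^7$ and $Z\in\mathbb{C}^{k\times k}$, define
\[
\varrho(X,Y,Z)\coloneqq\sigma I_{d_0}\oplus\begin{pmatrix}X\otimes I_k&I_7\otimes Z\\ I_7\otimes Z^*&Y\otimes I_k\end{pmatrix},\qquad\sigma\coloneqq\frac{1-k\tr(X+Y)}{d_0}.
\]
These matrices have trace one and include $I/d$.
So they form an affine space $I/d+\cW_k$, where $\cW_k$ consists of traceless matrices.
The purpose of the block $Z$ is to make $\Phi$ appear $2k^2$ times as a factor of the Hessian determinant, while the weight of $\log\det(XY)$ grows only linearly in $k$.

For $\tau\ge1$, put $\delta\coloneqq\tau^{-1/3}$ and
\[
\varrho_\tau(X,Y)\coloneqq\varrho(\delta X,\delta Y,0).
\]
This matrix is positive definite exactly on the open convex set
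\[
\Omega_\tau\coloneqq\{(X,Y)\in\Omega : k\delta\tr(X+Y)<1\}.
\]
Every point of $\Omega$ lies in $\Omega_\tau$ for all large $\tau$, and
\[
\lim_{\tau\to\infty}\varrho_\tau(X,Y)=\varrho_\infty\coloneqq(I_{d_0}/d_0)\oplus0 .
\]

We now attach a measurement to any subspace $\cW$ of traceless Hermitian matrices.
Let $m\coloneqq\dim\cW^\perp\le d^2$, and note that $I\in\cW^\perp$.
Choose a basis $B_1,\dots,B_{m-1}$ of the traceless matrices in $\cW^\perp$, and put $B_m\coloneqq-\sum_{j<m}B_j$.
Scale the basis so that all $B_j$ have operator norm less than one, and set
\begin{equation}\label{eq_povm}
M_j\coloneqq(I+B_j)/m .
\end{equation}
The $M_j$ are positive definite, sum to $I$, and span $\cW^\perp$.
Moreover, $\tr(M_j\rho)=1/m$ for all $\rho\in I/d+\cW$.

\subsection{Analysis}

In this subsection, $(X,Y)\in\Omega$ is fixed, $\tau\to\infty$, and we write $\varrho_\tau$ for $\varrho_\tau(X,Y)$.
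The symbol $\simeq$ means that the two sides differ by $c'\log\tau+c''+o(1)$, where the constants $c'$ and $c''$ do not depend on $\tau$ or $(X,Y)$.
The analysis has three parts.
\begin{enumerate}
\item Near $\varrho_\infty$, the function $\lambda R+\mu\VB_{\cW_k}$ approaches a multiple of $\Psi_\omega$.
\item Repeating the measurement \eqref{eq_povm} makes $V_t$ approach $\VB_\cW$.
\item Theorem~\ref{thm_criterion} converts these limits into lower bounds.
\end{enumerate}

\subsubsection{The Limit of the Barrier}

\begin{lemma}\label{lem_barrier}
Let $\lambda\ge0$, $\mu>0$, and $\omega\coloneqq\lambda/(\mu k)+4/k^2$. Then
\[
\lambda R(\varrho_\tau)+\mu\VB_{\cW_k}(\varrho_\tau)\simeq\mu k^2\,\Psi_\omega(X,Y).
\]
\end{lemma}

\begin{proof}
Parametrize $\cW_k$ by increments $(\delta\dot X,\delta\dot Y,\delta\dot Z)$ of the arguments of $\varrho$.
Compared with orthonormal coordinates, this changes the log-determinant of a quadratic form by a term $c'\log\tau+c''$.
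In these coordinates, the Hessian of $R$ at $\varrho_\tau$ is the form
\[
k\tr\big[(X^{-1}\dot X)^2\big]+k\tr\big[(Y^{-1}\dot Y)^2\big]+2\Phi(X,Y)\tr(\dot Z\dot Z^*)+\frac{k^2\delta^2}{d_0\sigma^2}\big(\tr(\dot X+\dot Y)\big)^2,
\]
where $\sigma=(1-k\delta\tr(X+Y))/d_0$.
The last term tends to zero.

If $X$ has eigenvalues $x_1,\dots,x_7$, then the map $\dot X\mapsto X^{-1}\dot XX^{-1}$ on $\cS^7$ has determinant $\prod_{i\le j}(x_ix_j)^{-1}=(\det X)^{-8}$. The same holds for $Y$.
The variable $\dot Z$ has $2k^2$ real coordinates.
Hence
\[
\VB_{\cW_k}(\varrho_\tau)\simeq k^2\log\Phi(X,Y)-4\log\det(XY).
\]
The lemma follows, since $R(\varrho_\tau)\simeq-k\log\det(XY)$.
\end{proof}

For $k=\lceil1600\lambda/\mu\rceil+80$, we have
\begin{equation}\label{eq_omega}
1600\,\omega\le\frac{k-80}{k}+\frac{80^2}{k^2}\le1 .
\end{equation}
So $\Psi_\omega$ is obstructed, by Corollary~\ref{cor_omega}.

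\subsubsection{The Effect of Repeated Measurements}

Let $\cW$ and $M_1,\dots,M_m$ be as in \eqref{eq_povm}, and fix a residue $i\in\{0,\dots,m-1\}$.
For real $\tau\ge1$, let $n_j\coloneqq\tau+1$ if $j\le i$, and $n_j\coloneqq\tau$ otherwise. Define
\[
H_\tau(\rho)\coloneqq\lambda\nabla^2R(\rho)+Q_\tau(\rho),\qquad
Q_\tau(\rho)\coloneqq\sum_{j=1}^mn_j\frac{\langle M_j,\cdot\rangle\,M_j}{(\tr(M_j\rho))^2}.
\]
If $\tau$ is an integer and the $M_j$ are revealed cyclically, then $H_\tau=\nabla^2L_{\tau m+i}$.

\begin{lemma}\label{lem_repeat}
For $\lambda>0$, it holds that $\frac12\log\det H_\tau(\varrho_\tau)\simeq\VB_\cW(\varrho_\tau)$.
\end{lemma}

\begin{proof}
The operator $Q_\tau$ vanishes on $\cW$ and has range in $\cW^\perp$. Therefore,
\[
\det H_\tau(\varrho_\tau)=\det\big(\lambda\nabla^2R(\varrho_\tau)|_\cW\big)\,\det\big(Q_\tau(\varrho_\tau)|_{\cW^\perp}+\Sigma_\tau\big),
\]
where $\Sigma_\tau$ is the Schur complement of the $\cW$-block in $\lambda\nabla^2R(\varrho_\tau)$.
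Since $0\le\Sigma_\tau\le\lambda\nabla^2R(\varrho_\tau)|_{\cW^\perp}$, its operator norm satisfies
\[
\|\Sigma_\tau\|\le\lambda\|\varrho_\tau^{-1}\|^2=O(\delta^{-2})=o(\tau).
\]
It follows that, as operators on $\cW^\perp$,
\[
\frac1\tau\big(Q_\tau(\varrho_\tau)|_{\cW^\perp}+\Sigma_\tau\big)\ \longrightarrow\ \sum_{j=1}^m\frac{\langle M_j,\cdot\rangle\,M_j}{(\tr(M_j\varrho_\infty))^2}.
\]
The denominators are positive because the $M_j$ are positive definite.
The limit is positive definite because the $M_j$ span $\cW^\perp$, and it does not depend on $(X,Y)$.
Taking logarithms proves the lemma.
\end{proof}

\subsubsection{Concluding the Proofs}

Composing a function with an affine map, adding a constant, and multiplying by a positive constant do not increase its size.
We use this in both proofs.

\begin{proof}[Proof of Theorem~\ref{thm_barrier}]
Take $\cW=\cW_k$ and write $B\coloneqq\lambda R+\mu\VB_\cW$.
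By Lemma~\ref{lem_barrier}, there are constants $c'$ and $c''$ such that the functions
\[
F_\tau\coloneqq\frac{B\circ\varrho_\tau-c'\log\tau-c''}{\mu k^2}
\]
on $\Omega_\tau$ converge pointwise to $\Psi_\omega$, which is obstructed by \eqref{eq_omega}.
They form a definable family of smooth convex functions, and $\size(F_\tau)\le\size(B)$ for all $\tau$.
By Theorem~\ref{thm_criterion}, $\size(B)=\infty$.
The last claim is the case $\lambda=0$, where $k=80$ and $14k+1=1121$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Take the measurement \eqref{eq_povm} for $\cW=\cW_k$, and fix a residue $i$.
By Lemmas~\ref{lem_barrier} and~\ref{lem_repeat}, there are constants $c'$ and $c''$ such that the definable family of smooth functions
\[
F_\tau\coloneqq\frac{\big(\lambda R+\frac\mu2\log\det H_\tau\big)\circ\varrho_\tau-c'\log\tau-c''}{\mu k^2}
\]
converges pointwise to the obstructed function $\Psi_\omega$.

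Every loss equals $\log m$ on $I/d+\cW_k$, which contains the image of $\varrho_\tau$.
So, for integer $\tau$, the function $\mu k^2F_\tau$ differs from $P_{\tau m+i}\circ\varrho_\tau$ by a constant.
For such $\tau$, the function $F_\tau$ is therefore convex, and $\size(F_\tau)\le\size(P_{\tau m+i})$.
By Theorem~\ref{thm_criterion}, for every $N$ there are only finitely many positive integers $\tau$ with $\size(P_{\tau m+i})\le N$.
This holds for each of the $m$ residues, so $\size(P_t)\to\infty$.

For the statement about $V_t$, let $d\ge15$ and define $\varrho_\tau$ with $k=1$.
Take the measurement \eqref{eq_povm} for the line $\cW$ spanned by $0_{d_0}\oplus J$.
Then
\[
\VB_\cW(\varrho_\tau)=\frac12\log\frac{2\Phi(X,Y)}{14\,\delta^2}\simeq\frac12\Psi_0(X,Y).
\]
By Lemma~\ref{lem_repeat}, the functions $F_\tau\coloneqq(\log\det H_\tau)\circ\varrho_\tau-c'\log\tau-c''$ converge pointwise to $\Psi_0$ for suitable constants.
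For integer $\tau$, they equal $2V_{\tau m+i}\circ\varrho_\tau$ up to an additive constant.
Since $\Psi_0$ is obstructed by Corollary~\ref{cor_omega}, the same argument gives $\size(V_t)\to\infty$.
\end{proof}

\appendix

\section{Definable Sets and Functions}\label{app_definable}

Any first-order condition on definable objects is again definable.
This covers logarithms, real powers, eigenvalues, matrix square roots, gradients, distances to definable sets, and the condition that a member of a definable family of functions is convex.

Fact (D1) below is Wilkie's theorem that the real exponential field is o-minimal \cite{Wilkie}.
The others follow from the monotonicity theorem, definable choice, and cell decomposition \cite[Chapters~3 and~6]{vdD}.
\begin{itemize}
\item[(D1)] A definable subset of $\R$ is a finite union of points and intervals.
\item[(D2)] A definable function of $\tau$ that is bounded for large $\tau$ converges as $\tau\to\infty$. The pointwise limit of a definable family is definable.
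\item[(D3)] For a definable family of nonempty sets $(C_a)$, there is a definable map $a\mapsto z(a)$ with $z(a)\in C_a$.
\item[(D4)] A definable map on a Euclidean space is continuous on some nonempty open set.
\end{itemize}

\section{Missing Proofs}\label{app_missing}

\subsection{Proof of Lemma~\ref{lem_duality}}

Let $\mathcal{F}$ be the smallest face of the product cone that contains $\cA(z,w)$ for all feasible $(z,w)$.
These values form a nonempty convex set, so one of them lies in the relative interior of $\mathcal{F}$.
Hence the problem of minimizing $h(z)$ subject to $\cA(z,w)\in\mathcal{F}$ satisfies Slater's condition, and its value $\gamma$ is finite and nonnegative.
By conic duality, there is a linear functional $\xi$, nonnegative on $\mathcal{F}$, such that
\[
h(z)=\gamma+\langle\xi,\cA(z,w)\rangle
\]
for all feasible $(z,w)$.

A face of a product of cones is a product of faces $\mathcal{F}_0\times\dots\times\mathcal{F}_r$.
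So each component $\xi_j$ of $\xi$ is nonnegative on $\mathcal{F}_j$.
The face $\mathcal{F}_0$ has the form $\Pi\,\cS^q_+\Pi$ for an orthogonal projection $\Pi$.
Then $\Lambda\coloneqq\Pi\xi_0\Pi$ is positive semi-definite and defines the same functional as $\xi_0$ on $\mathcal{F}_0$. \qed

\subsection{Formulations of Bounded Size}

The following lemma justifies the comparisons in Section~\ref{sec_intro}. It uses only standard modeling techniques.

\begin{lemma}\label{lem_upper}
Suppose that all revealed matrices belong to a list $M_1,\dots,M_m$ of nonzero positive semi-definite matrices.
The following bounds hold uniformly in $t$ and $\lambda,\mu>0$.
\begin{enumerate}
\item The function $L_t$, on the positive definite states, has size $O(m+d)$.
\item If all $M_j$ are diagonal, then the restriction of $P_t$ to the diagonal states has size $O\big(\binom{m+d}{d}\big)$.
\end{enumerate}
\end{lemma}

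\begin{proof}
Let $n_j$ be the number of occurrences of $M_j$, and put $s_j\coloneqq\tr(M_j\rho)$.
A constraint $\mathrm{e}^y\le s$ costs one exponential cone.

For the first claim, we use the formulation of the determinant in \cite[Lecture~4]{BTN}.
Let $\Delta$ be lower triangular with positive diagonal, and let $\Delta_0$ be its diagonal part.
The inequality
\[
\begin{pmatrix}\rho&\Delta\\ \Delta^*&\Delta_0\end{pmatrix}\ge0
\]
implies that $\rho$ is positive definite with $\det\rho\ge\prod_i\Delta_{ii}$.
For positive definite $\rho$, equality is attained by a $\Delta$ obtained from the $LDL^*$ factorization.
So $\{L_t\le c\}$ is described by this inequality, which has real order $4d$, together with
\[
\tr\rho=1,\qquad\mathrm{e}^{y_j}\le s_j,\qquad\mathrm{e}^{y_i'}\le\Delta_{ii},\qquad-\sum_jn_jy_j-\lambda\sum_iy_i'\le c .
\]

For the second claim, put $s_{m+i}\coloneqq\rho_{ii}$ for $1\le i\le d$.
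At a diagonal state, $\nabla^2L_t$ is the direct sum of its compressions to the off-diagonal and the diagonal matrices.
The first has determinant proportional to $\prod_i\rho_{ii}^{-2(d-1)}$.
By the Cauchy--Binet formula, the second has determinant $\sum_{\mathcal{J}}c_{\mathcal{J}}\prod_{j\in\mathcal{J}}s_j^{-2}$, where $\mathcal{J}$ runs over the $d$-element subsets of $\{1,\dots,m+d\}$ and $c_{\mathcal{J}}\ge0$.

Thus $P_t$ is a non-increasing function of the variables $y_j=\log s_j$.
It is the sum of a linear function and $\mu/2$ times a log-sum-exp of at most $\binom{m+d}{d}$ affine functions.
Its sublevel sets are therefore described by one exponential cone for each constraint $\mathrm{e}^{y_j}\le s_j$, one for each term of the log-sum-exp, and a constant number of linear inequalities.
\end{proof}

\end{document}
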